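# How Many Dosages Must a Discriminator See? Coherence Thresholds for Counterfactual GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

SCIGAN generates an entire dose-response curve for each sample, but its discriminator sees only $n$ dosages per treatment. Hiding the factual dosage from it makes each generated outcome correctly distributed. We ask how large $n$ must be before it also forces the generated curves to be the counterfactuals of some unconfounded causal model. The answer depends on the generator's heads. For heads that are linear in an analytic basis, we find the exact threshold in terms of secant varieties; for polynomials of degree $p$ it is $1+\lceil p/2\rceil$. For ReLU heads with one hidden layer it grows linearly with the width. For tanh heads of any width and depth, and almost all weights, it is two. In this last case all successful generators agree on the law of each response curve. If the true mechanism is also such a network, one outcome per patient identifies that law, even with unknown weights and multi-dimensional noise.

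## 1 Introduction

Many questions about a continuous intervention concern a patient's whole response curve. We may want to know whether any dosage would have helped, or how much the best dosage would have gained. A generative model can answer such questions by sampling curves. The answers have a causal meaning only if some causal model has those curves as its counterfactuals.

For finitely many treatments, GANITE [2] meets this requirement at equilibrium. Its discriminator sees all potential outcomes, so a generator that hides the factual treatment produces a vector independent of that treatment given the features. That vector is itself an unconfounded model.

Bica, Jordon and van der Schaar [1] extend the approach to dosages with SCIGAN. Their discriminator sees $n$ points of each curve, with $n=5$ by default. Their equilibrium condition gives correct marginals, which is enough for the mean response that they target. It leaves open whether the curve as a whole still reveals the factual dosage. If it does, no unconfounded model has the generated counterfactuals.

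We call the least $n$ that excludes this the *coherence threshold* of the generator's heads. We make four contributions: (1) we compute the threshold exactly for heads that are linear in an analytic basis, (2) we show that it is linear in the width for one-hidden-layer ReLU heads, (3) we show that it equals two for generic tanh heads of every size, and (4) we deduce a counterfactual identification theorem that needs neither monotonicity nor an outcome that determines the noise.

## 2 Related work

The analysis in [1] concerns marginals and gives $n$ no quantitative role. Tamano and Imaizumi [3] show that, for finitely many treatments, hiding the factual coordinate identifies the marginals and is compatible with every coupling of them. To our knowledge, whether a discriminator that subsamples dosages forces any single coupling has not been studied.

Counterfactuals are identified for mechanisms that are monotone in a scalar noise, and in general not when the noise is multi-dimensional [4]. Braun, Daoud and Peña [5] obtain identification from invertible mechanisms and covariate heterogeneity. Our identification result has a scalar outcome and bounded noise of any dimension and law, and it holds at each fixed covariate value.

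Our closest technical precedents are the sharp Cramér–Wold theorems [6, 7]. They show that projections determine compactly supported laws exactly when the directions lie in no projective hypersurface. Gaillac and Gautier [8] use this principle to identify linear random-coefficient models with known, algebraically independent features, such as exponentials with rationally independent rates. From these works we borrow the moment argument, the Fourier construction of invisible perturbations, and the use of rational independence. Two things differ here. The latent law varies with the factual dosage, which moves the hypersurface case to the positive side. Also, our tanh mechanism is nonlinear and may be unknown.

Distinct laws with equal low-order marginals appear in [9, 10], and our second example uses the symmetrisation idea behind [10]. Fefferman [11] reconstructs deterministic tanh networks by analytic continuation. Amir et al. [12] find a contrast between analytic and piecewise linear activations for multiset embeddings.

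## 3 Problem formulation

We work at the population level and condition throughout on the features $\mathbf X=\mathbf x$. There are $k\ge1$ treatments, each with dosage space $\mathcal D=[0,1]^q$, and $\mathcal T=\{1,\dots,k\}\times\mathcal D$. We observe $T_f\in\mathcal T$ and the real outcome $Y_f=Y(T_f)$.

As in [1], a generator has two parts. The *trunk* is a measurable map from $(T_f,Y_f)$ and independent uniform noise to a latent vector $H\in\mathbb R^L$. The *head* is a continuous function $g(h,(w,d))=g_w(h,d)$. The generated curves are $\hat Y=g(H,\cdot)\in C(\mathcal T)$.

**Assumption 1** (Unconfoundedness and overlap). $Y(\cdot)$ is independent of $T_f$, and $T_f$ has an almost everywhere positive density.

**Assumption 2** (Bounded latent and reconstruction). $H$ is bounded and $\hat Y(T_f)=Y_f$ almost surely.

Reconstruction means that the supervised loss of [1] is zero.

## 4 The coherence threshold

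### 4.1 Blind generators

An *$n$-panel* is a set $S\subset\mathcal T$ with at most $n$ dosages of each treatment. Let $P_t$ be the law of $\hat Y$ given $T_f=t$, and let $P_t^S$ be its marginal on $S$.

**Definition 1.** For $n\ge2$, a generator is *$n$-blind* if, for almost every $(s,t)$,
$$P_s^S=P_t^S\quad\text{for every $n$-panel $S$ containing $s$ and $t$.}\tag{1}$$

This is the equilibrium condition displayed in Theorem 1 of [1], which we take as our starting point. It says that the outcomes on a panel carry no information about which entry is factual. By Fubini's theorem and continuity, requiring it only for almost every sampled panel is equivalent.

### 4.2 Coherent generators

**Definition 2.** A generator is *coherent* if $P_t$ is the same for almost every $t$.

Equivalently, there is a random curve $Y'$ independent of $T_f$ that reproduces the observed law, and on input $(t,y)$ the generator samples $Y'$ given $T_f=t$ and $Y'(T_f)=y$. Indeed, for a coherent generator we can take $Y'=\hat Y$. Conversely, such a $Y'$ makes $(T_f,\hat Y)$ and $(T_f,Y')$ equal in law.

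**Definition 3.** The *coherence threshold* $N(g)$ is the least $n\ge2$ such that every $n$-blind generator with head $g$ is coherent, for all trunks and data laws satisfying Assumptions 1 and 2.

An $(n+1)$-blind generator is $n$-blind, so every $n\ge N(g)$ also forces coherence.

## 5 Theoretical analysis by architecture

### 5.1 Linear heads

Let $g_w(h,d)=\langle h_w,\phi(d)\rangle$, where $h=(h_1,\dots,h_k)\in(\mathbb R^l)^k$. We assume that $\phi_1,\dots,\phi_l$ are linearly independent on $\mathcal D$ and real-analytic on a neighbourhood of it. Put $\Sigma_0=\{0\}$ and
$$\Sigma_m=\Big\{\sum_{j=1}^m\lambda_j\phi(d_j):\lambda_j\in\mathbb R,\ d_j\in\mathcal D\Big\}.$$
Let $\delta_m$ be the dimension of the Zariski closure of $\Sigma_m$, which is the $m$th secant cone.

**Theorem 1.** *For every $k$, we have $N(g)=\min\{n\ge2:\delta_{n-1}\ge l-1\}$.*

**Corollary 1.** *Let $\phi$ list the $l=\binom{p+q}{q}$ monomials of degree at most $p\ge1$. If $q=1$ or $p\ge3$, then*
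$$N(g)=1+\Big\lceil\frac{l-1}{q+1}\Big\rceil .$$
*If $p=2$, then $N(g)=q+1$.*

*Proof.* See Appendix A.2. ∎

The factual dosage thus accounts for one coefficient, and each sampled dosage accounts for $q+1$, because its location also varies. The four sporadic exceptions in the Alexander–Hirschowitz theorem do not affect the formula.

### 5.2 ReLU heads

From now on $q=1$. We say that $g$ has an *injective $l$-box* if there are a compact box $B\subset\mathbb R^l$ of positive volume and an affine map $\iota:B\to\mathbb R^L$ such that $b\mapsto g(\iota b,\cdot)$ is injective.

**Theorem 2.** *Let each $g_w$ be a ReLU network of any depth. Suppose that $g$ has an injective $l$-box and that every curve $g_w(h,\cdot)$ has at most $m$ affine pieces. Then*
$$\frac{l}{2k}<N(g)\le 2m+1 .$$
*In particular, let $g_w(h,d)=c_{w0}+\sum_{i=1}^r c_{wi}\,(a_{wi}d+\beta_{wi}(h))_+$, where $a_{wi}c_{wi}\ne0$ for $i\geq 1$ and $\beta:\mathbb R^L\to\mathbb R^{kr}$ is affine and onto. Then $r/2<N(g)\le2r+3$.*

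*Proof.* See Appendix A.3. ∎

The counterexamples behind Theorems 1 and 2 use data from a randomised trial, so selection bias plays no part in them.

### 5.3 Tanh heads

A *tanh head* has the form
$$g_w(h,d)=\Psi_w\big(\tanh(a_{w1}d+\beta_{w1}(h)),\dots,\tanh(a_{wr}d+\beta_{wr}(h))\big).$$
Here each $\beta_{wi}$ is affine, and the real-analytic function $\Psi_w:\mathbb R^r\to\mathbb R$ represents all later layers. The head is *regular* if, for each $w$:

1. $a_{w1},\dots,a_{wr}$ are linearly independent over $\mathbb Q$;
2. no first partial derivative of $\Psi_w$ vanishes at $(-\operatorname{sgn}a_{wi})_{i\le r}$.

A fully connected tanh network of any fixed size is regular for Lebesgue-almost all weights. The first condition excludes countably many hyperplanes. For each sign pattern, each derivative in the second condition is analytic in the later weights, and it is positive when those weights are positive.

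To measure approximate blindness, draw $s,t$ independently and uniformly from $\mathcal T$. Complete them with independent uniform dosages to a panel $S$ with two dosages per treatment, and put $\eta=\mathbb E\,\mathrm{TV}(P_s^S,P_t^S)$. Let $W_1$ be the Wasserstein distance for the supremum norm on curves.

**Theorem 3.** *Let $g$ be a regular tanh head.*

*(a) $N(g)=2$.*

*(b) For a given data law, all 2-blind generators with regular tanh heads give $\hat Y(w,\cdot)$ the same law, whatever their widths, depths and weights. Suppose also that $Y=g^*(H^*,\cdot)$ for a regular tanh head $g^*$ and a bounded $H^*$. Then this is the law of $Y(w,\cdot)$. Moreover, for almost every observation with factual treatment $w$, these generators sample from the true conditional law of $Y(w,\cdot)$ given $(T_f,Y_f)$.*

*(c) For each compact $K\subset\mathbb R^L$ and $\varepsilon>0$ there is $C=C(g,K,\varepsilon)$ such that every generator with head $g$ and $H\in K$ satisfies $\mathbb E\,W_1(P_s,P_t)\le\varepsilon+C\eta$.*

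*Proof.* See Appendix A.4. ∎

Part (b) makes no claim about the dependence between different treatments.

## 6 Evaluation

We evaluate the default $n=5$ of [1] against the thresholds, and then give two exact examples of incoherence.

| Head | Threshold | Is $n=5$ enough? |
|---|---|---|
| Degree $p$, scalar dosage | $1+\lceil p/2\rceil$ | Exactly when $p\le8$ |
| Degree $p\ge3$, two-dimensional dosage | $1+\lceil p(p+3)/6\rceil$ | Exactly when $p=3$ |
| ReLU of width $r$, as in Theorem 2 | In $(r/2,\,2r+3]$ | Not when $r\ge10$ |
| Regular tanh, any size | $2$ | Yes |

Both examples have $k=1$. We specify the law of $H$ given $T_f=t$, and Lemma 2 supplies a trunk and a randomised trial that realise it.

**Cubic curves.** Let $\phi(d)=(1,d,d^2,d^3)$, and define the symmetric matrix $A_t$ by
$$\phi(u)^\top A_t\,\phi(v)=(u-t)(v-t)(u-v)^2 .$$
Its absolute row sums are at most 4. Take $H=(I+A_t/4)^{1/2}V$, with $V$ uniform on the sphere of radius 2 in $\mathbb R^4$. The law of a linear image of $V$ depends only on its covariance. The displayed form vanishes for $u,v\in\{s,t\}$, so the generator is 2-blind. However,
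$$\operatorname{Var}\big(\hat Y(1)-\hat Y(0)\mid T_f=t\big)=3+t(1-t)/2 .$$
The generated individual effects therefore depend on a dosage that was assigned at random.

**Non-responders.** Fix $n$ and a large integer $M$. Let $\Lambda_1,\dots,\Lambda_{nM}$ be tent functions of height one with disjoint supports. Use the ReLU head $g(h,d)=\sum_i\min\{h_i,\Lambda_i(d)\}$ with binary $h$.

On the nodes $\{0,1,M,2M,\dots,nM\}$, the divided-difference weights $\omega_x=\prod_{x'\ne x}(x'-x)^{-1}$ annihilate polynomials of degree at most $n$. Their normalised positive and negative parts $\pi_\pm$ therefore share their first $n$ moments. We have $\omega_0=1/(n!M^n)$ and $\omega_1<0$, and the other weights are $O(M^{-n-1})$. Hence $\pi_+(0)=1-O(1/M)$ and $\pi_-(0)=0$.

Draw the number of ones in $H$ from $\pi_+$ if $t<1/2$ and from $\pi_-$ otherwise, and place them uniformly. The law of any $n$ coordinates depends only on the shared moments, so the generator is $n$-blind. Yet it reports that almost no low-dosage patient would respond to any dosage, and that every high-dosage patient would respond fully to some dosage.

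## 7 Conclusion

The number of dosages needed to make a counterfactual generator coherent is governed by its heads. It is about half the number of coefficients for polynomials in one dosage, linear in the width for shallow ReLU networks, and two for generic tanh networks.

Several limitations remain. We have not determined the ReLU constant. Our lower bounds allow any measurable trunk. Theorem 3 does not assert that a blind generator exists for a given data law. It also relies on analytic continuation, and we give no bound on the constant in part (c), which may be very large.

## Broader Impact

A generator can reproduce every outcome distribution and still give incompatible answers about individual patients. Our thresholds say when its training condition excludes this. Coherent counterfactuals need not be the true ones, and the further hypothesis in Theorem 3(b) is a substantive modelling assumption.

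## A Proofs of Theoretical Results

We use two standard facts throughout. A compactly supported law is determined by its moments. A nonzero analytic function on a connected domain vanishes only on a null set.

### A.1 Two general lemmas

The first lemma removes the requirement that the panel contain the factual dosage.

**Lemma 1.** *For an $n$-blind generator there is a set $\mathcal T_0$ of full measure such that $P_t^R=P_{t'}^R$ for all $t,t'\in\mathcal T_0$ and all $(n-1)$-panels $R$.*

*Proof.* Let $\mathcal T_0$ consist of those $t$ for which (1) holds for almost every $s$. Fix $t,t'\in\mathcal T_0$ and $s_0\in R$. Choose $s_j\to s_0$ within the same treatment so that (1) holds for both $(s_j,t)$ and $(s_j,t')$. Let $R_j$ be $R$ with $s_0$ replaced by $s_j$. Both $R_j\cup\{t\}$ and $R_j\cup\{t'\}$ are $n$-panels, so
$$P_t^{R_j}=P_{s_j}^{R_j}=P_{t'}^{R_j}.$$
The curves are continuous, so we may let $j\to\infty$. ∎

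The second lemma constructs blind generators.

**Lemma 2.** *(i) Let $\Pi$ be a law and $(\Pi_t)$ a Borel family of laws on one compact set of latents. Suppose that $\Pi_t$ and $\Pi$ induce the same outcome law on every $n$-panel containing $t$. Then there are a randomised trial and an $n$-blind generator for it such that $H$ has law $\Pi_t$ given $T_f=t$.*

*(ii) Let $(B,\iota)$ be an injective box. Let $\nu_t(b)$ be bounded and Borel, with $\nu_t\neq0$ in $L^1(B)$ for a set of $t$ of positive measure. Suppose that, for every $n$-panel $S\ni t$, the image of $\nu_t(b)\,db$ under $b\mapsto g(\iota b,\cdot)|_S$ is zero. Then $N(g)>n$.*

*Proof.* (i) Take $Y=g(H^*,\cdot)$ with $H^*\sim\Pi$, and take $T_f$ uniform and independent of it. Separately, let $T$ be uniform and let $H'\sim\Pi_t$ given $T=t$. The hypothesis for the panel $\{t\}$ shows that $(T,g(H',T))$ has the law of $(T_f,Y_f)$.

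On input $(t,y)$, let the trunk sample from the conditional law of $H'$ given $T=t$ and $g(H',T)=y$. Then $(T_f,Y_f,H)$ has the law of $(T,g(H',T),H')$. This gives reconstruction and the stated conditional law. Both sides of (1) equal the law induced by $\Pi$.

(ii) Split the set where $\nu_t\ne0$ into two parts of positive measure, and reset $\nu_t=0$ on one of them. Each $\nu_t$ has integral zero, so $(1+\epsilon\nu_t)/|B|$ is a probability density for a small fixed $\epsilon>0$. Apply (i) to the images under $\iota$ of these densities and of the uniform density. By injectivity, $P_t$ equals the curve law induced by $\Pi$ on one part and differs from it on the other. ∎

### A.2 Linear heads

*Proof of Theorem 1.* Fix $n\ge2$ and put
$$J(d)=\mathbb R\phi(d)+\Sigma_{n-1},\qquad J(d,d')=\mathbb R\phi(d)+\mathbb R\phi(d')+\Sigma_{n-2}.$$
These sets and $\Sigma_{n-1}$ are analytic images of connected domains. Their ideals of vanishing real polynomials are therefore prime. Let $\mathcal I$ be the ideal of $\Sigma_{n-1}$.

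**Sufficiency.** Suppose that $\delta_{n-1}\ge l-1$ and that the generator is $n$-blind. It suffices to show, for each integer $e\ge1$, that the polynomial
$$M_t(\xi_1,\dots,\xi_k)=\mathbb E\Big[\Big(\sum_w\langle\xi_w,H_w\rangle\Big)^e\,\Big|\,T_f=t\Big]$$
is the same for almost every $t$.

If $\delta_{n-1}=l$, Lemma 1 shows that these polynomials agree on the Zariski-dense set $\Sigma_{n-1}^k$, and we are done. Otherwise $\mathcal I$ is a prime of height one, so $\mathcal I=(F)$ for a nonconstant polynomial $F$.

*Step 1: for almost every $d$, the set $J(d)$ is Zariski dense.* Suppose that $F$ vanishes on $J(d)$. Then the directional derivative $\partial_{\phi(d)}F$ vanishes on $\Sigma_{n-1}$. It is a multiple of $F$ of smaller degree, so it is zero. The subspace $\{v:\partial_vF=0\}$ is proper. By analyticity and linear independence, it contains $\phi(d)$ only for a null set of $d$.

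For any other $d$, suppose that a nonzero $Q$ vanishes on $J(d)$, and choose it of least degree. Since $J(d)\supset\Sigma_{n-1}$, we have $Q=FQ'$. Primality makes $Q'$ vanish on $J(d)$, which is a contradiction. In particular, $\Sigma_n\supset J(d)$ is Zariski dense.

*Step 2: the case $k\ge2$.* Take almost any $s=(w,d)$ and $t=(w',d')$ with $w\ne w'$. By (1), $M_s=M_t$ whenever $\xi_w\in J(d)$, $\xi_{w'}\in J(d')$ and the other arguments lie in $\Sigma_n$. This product is Zariski dense, so $M_s=M_t$ as polynomials. Fubini's theorem now shows that $M_t$ is almost everywhere constant.

*Step 3: the case $k=1$.* Since $F$ does not vanish on $\Sigma_n$, some function
$$(s,t)\mapsto F(\lambda\phi(s)+\mu\phi(t)+\zeta),\qquad\lambda,\mu\in\mathbb R,\ \zeta\in\Sigma_{n-2},$$
is not identically zero. It is analytic, so for almost every $(s,t)$ the polynomial $F$ does not vanish identically on $J(s,t)$.

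Call a family $(Q_t)$ of polynomials of bounded degree *matched* if $Q_s-Q_t$ vanishes on $J(s,t)$ for almost every $(s,t)$. By (1), the family $(M_t)$ is matched. We show by induction on the degree bound, starting from the zero family, that every matched family is almost everywhere constant.

For $t,t_0$ in a set of full measure and almost every $s$, we have $Q_t=Q_s=Q_{t_0}$ on $\mathbb R\phi(s)+\Sigma_{n-2}$. By continuity, $Q_t-Q_{t_0}$ vanishes on $\Sigma_{n-1}$. Fix $t_0$ and write $Q_t-Q_{t_0}=FQ_t'$. For almost every $(s,t)$, the product $F(Q_s'-Q_t')$ vanishes on $J(s,t)$, and by primality so does $Q'_s-Q_t'$. Thus $(Q_t')$ is matched and has a smaller degree bound. This completes the induction.

**Necessity.** Suppose that $\delta_{n-1}\le l-2$. Let $\mathcal R_e$ be the space of restrictions to $\Sigma_{n-1}$ of polynomials of degree at most $e$. The growth of the Hilbert function gives $\dim\mathcal R_e=O(e^{l-2})$. For each $d$, define on polynomials of degree at most $e$ the linear map
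$$L_d:\ Q\longmapsto Q(\mu\phi(d)+\cdot\,)|_{\Sigma_{n-1}}\ \in\ \bigoplus_{j=0}^e\mu^j\mathcal R_e ,$$
where $\mu$ is an indeterminate. The domain has dimension $\binom{e+l}{l}$ and the target has dimension $O(e^{l-1})$. For one large $e$, every $L_d$ therefore has a nonzero kernel.

In fixed bases, the orthogonal projection onto this kernel is $\lim_{j\to\infty}(I+jL_d^\top L_d)^{-1}$. Its first nonzero column gives a nonzero polynomial $Q_d$ that vanishes on $J(d)$ and has coefficients bounded and Borel in $d$. Since $J(d)$ is a cone, each homogeneous component of $Q_d$ vanishes on it too.

Take a nonzero smooth function $\psi$ supported inside $(0,1)^l$. On $B=[0,1]^{kl}$, put $\nu_{(1,d)}(h)=(Q_d(\partial)\psi)(h_1)$, and put $\nu_t=0$ for the other treatments. The Fourier transform of $Q_d(\partial)\psi$ is $Q_d(i\xi)\hat\psi(\xi)$. It is not identically zero, and it vanishes on $J(d)$.

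On an $n$-panel containing $(1,d)$, every linear combination of the outcomes of treatment 1 equals $\langle\xi,h_1\rangle$ for some $\xi\in J(d)$. The image of $\nu_{(1,d)}$ on that panel thus has zero Fourier transform. Lemma 2(ii) gives $N(g)>n$. ∎

*Proof of Corollary 1.* A real cube is Zariski dense in complex affine space. Hence $\delta_m$ is the dimension of the affine cone over the $m$th secant variety of the Veronese variety.

For $q=1$ or $p\ge3$, the Alexander–Hirschowitz theorem [13, 14] states that $\delta_m=\min\{l,m(q+1)\}$, except when
$$(q,p,m)\in\{(2,4,5),\ (3,4,9),\ (4,4,14),\ (4,3,7)\}.$$
In these four cases $m(q+1)\ge l$ and $\delta_m=l-1$. So in every case $\delta_m\ge l-1$ if and only if $m(q+1)\ge l-1$.

For $p=2$, the cone consists of the symmetric matrices of size $q+1$ and rank at most $m$. For $m\le q+1$ its codimension is $\binom{q+2-m}{2}$, which is at most one exactly when $m\ge q$. Now apply Theorem 1. ∎

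### A.3 ReLU heads

A *face* of a finite hyperplane arrangement is a nonempty set obtained by prescribing the sign, possibly zero, of each defining affine function.

*Proof of Theorem 2.* **Lower bound.** It suffices to show that $N(g)>n$ whenever $n\ge2$ and $2kn\le l$. For a polynomial $\nu(d,b)$ of degree at most $e$ in $1+l$ variables, define
$$\Phi_\nu(\mathbf d,\mathbf y)=\int_B\nu(d_{11},b)\prod_{w\le k,\,j\le n}\mathbf 1\{g_w(\iota b,d_{wj})\le y_{wj}\}\,db$$
on $[0,1]^{kn}\times\mathbb R^{kn}$. The head is piecewise affine. So the integrand, extended by zero, is a polynomial of degree at most $e$ on each face of an arrangement that does not depend on $\nu$ or $e$.

Integrating out one coordinate $u$ of $b$ preserves this property and raises the degree by at most one. To see this, write the hyperplanes involving $u$ as $u=\ell_i(x)$, where $x$ lists the remaining variables. Form an arrangement in $x$ from the other hyperplanes and the equations $\ell_i=\ell_j$. On each of its faces the $\ell_i$ have a fixed order, and each strip between consecutive graphs lies in one old face. The integral is then a fixed sum of integrals of polynomials between affine limits.

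It follows that $\Phi_\nu$ is a polynomial of degree at most $e+l$ on each face of a fixed arrangement in $2kn$ variables. The linear map $\nu\mapsto\Phi_\nu$ thus has rank $O(e^{2kn})=O(e^l)$, while its domain has dimension $\binom{e+l+1}{l+1}$. For large $e$, some nonzero $\nu$ has $\Phi_\nu=0$.

Put $\nu_{(1,d)}=\nu(d,\cdot)$, which is nonzero for all but finitely many $d$, and put $\nu_t=0$ for the other treatments. The identity $\Phi_\nu=0$ says that the image of $\nu_{(1,d)}$ on any $n$-panel containing $(1,d)$ has zero distribution function. Lemma 2(ii) applies.

**Upper bound.** Let the generator be $(2m+1)$-blind. For $d<1$, let $Z_w(d)\in\mathbb R^2$ be the slope and intercept of $\hat Y(w,\cdot)$ immediately to the right of $d$. It is a pointwise limit of functions of $\hat Y(w,d)$ and $\hat Y(w,d+\epsilon)$. By Lemma 1, the joint law of $Z$ at any $m$ dosages per treatment is the same for all $t\in\mathcal T_0$.

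Fix a finite grid $d_0<d_1<\cdots$ in $[0,1)$ and a finite Borel partition of $\mathbb R^2$. Recording the cell of each $Z_w(d_j)$ gives a word with at most $m-1$ changes of letter. For such a word $u$, let $C(u)=\{j\geq1:u_j\ne u_{j-1}\}$ and
$$f_u(v)=\mathbf 1\{v_0=u_0\}\prod_{j\in C(u)}\big(\mathbf 1\{v_j=u_j\}-\mathbf 1\{v_{j-1}=u_j\}\big).$$
Each term in the expansion of $f_u$ involves at most $m$ positions. Also $f_u(u)=1$, and $f_u(v)\ne0$ forces $C(v)\supseteq C(u)$.

If $f_u(v)\neq0$ and $C(v)=C(u)$, then $v=u$. Indeed, $v_0=u_0$, and we may assume inductively that $v_{j-1}=u_{j-1}$. If $j\notin C(u)$, neither word changes at $j$. If $j\in C(u)$, then $v_{j-1}\ne u_j$, so the $j$th factor forces $v_j=u_j$.

When words are ordered by $|C(u)|$, the matrix $(f_u(v))$ is therefore triangular with unit diagonal. So the $f_u$ span all functions on these words. Taking products over treatments shows that the joint law of the $k$ words is the same for all $t\in\mathcal T_0$. The partition and grid were arbitrary, and $Z_w(d)$ determines $\hat Y(w,d)$. The generator is therefore coherent.

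**One hidden layer.** Each curve has at most $r+1$ pieces. Since $\beta$ is onto, the $kr$ knots $-\beta_{wi}/a_{wi}$ can range independently over disjoint closed subintervals of $(0,1)$. The curves then determine the knots, which gives an injective $kr$-box. ∎

### A.4 Tanh heads

**Lemma 3.** *Let $g$ be a regular tanh head, let $H$ be bounded, and put $V=g(H,\cdot)$.*

*(i) Given $g$, the laws of $V$ on 1-panels determine the law of $V$.*

*(ii) Let $V'=g'(H',\cdot)$ for another regular tanh head and a bounded $H'$. If $V(w,d)$ and $V'(w,d)$ have the same law for almost every $d\in[0,1]$, then $V(w,\cdot)$ and $V'(w,\cdot)$ have the same law.*

*Proof.* Fix $w$ and omit it from the notation. The formula for the head defines $V(d)$ for all real $d$. With $\sigma_i=\operatorname{sgn}a_i$,
$$\tanh(a_id+\beta_i)=-\sigma_i\frac{1-z_i}{1+z_i},\qquad z_i=e^{2\sigma_i(a_id+\beta_i)}.$$
As a function of $z$, the head is analytic near $0$. Its first partial derivatives there are $\gamma_i=2\sigma_i\,\partial_i\Psi(-\sigma)\ne0$. Put $\lambda_i=2|a_i|$ and $U_i=\gamma_ie^{2\sigma_i\beta_i(H)}$. After rescaling the variables by $\gamma$, we obtain, for all sufficiently negative $d$,
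$$V(d)=G(U_1e^{\lambda_1d},\dots,U_re^{\lambda_rd}),\qquad G(z)=c+z_1+\dots+z_r+O(|z|^2),\tag{2}$$
where $G$ is a convergent power series. The vector $U$ is bounded and determines $\beta(H)$. Each $U_i$ has a fixed strict sign, so $\mathbb E[U^\alpha]\ne0$ for every multi-index $\alpha$.

Every mixed moment of $V$ is analytic in the dosages on all of real space. This holds because the integrand is jointly analytic and $H$ lies in a compact set. Such a moment is therefore determined by its values at almost all dosages in $[0,1]$.

Let $G^{(j)}_\alpha$ be the coefficient of $z^\alpha$ in $(G-c)^j$. For sufficiently negative $d$, (2) gives the absolutely convergent expansion
$$\mathbb E\big[(V(d)-c)^j\big]=\sum_\alpha G_\alpha^{(j)}\,\mathbb E[U^\alpha]\,e^{\langle\alpha,\lambda\rangle d},\qquad G^{(|\alpha|)}_\alpha=\frac{|\alpha|!}{\alpha!}.\tag{3}$$
Rational independence makes the exponents distinct, and only finitely many lie below any bound. Letting $d\to-\infty$ and removing leading terms in turn shows that the left side determines each nonzero term of the series.

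(i) Expand $\mathbb E\prod_w(V(w,d_w)-c_w)^{j_w}$ in the same way, and extract coefficients one variable at a time. When $|\alpha_w|=j_w$ for all $w$, the coefficient of $\prod_we^{\langle\alpha_w,\lambda_w\rangle d_w}$ is
$$\prod_w\frac{j_w!}{\alpha_w!}\ \cdot\ \mathbb E\prod_wU_w^{\alpha_w}.$$
This determines all joint moments of the bounded vectors $U_w$, hence their joint law, and hence the law of $V$.

(ii) All moments of $V(d)$ and $V'(d)$ agree for every real $d$. Letting $d\to-\infty$ gives $c=c'$. By (3), the exponents that occur for some $j\ge1$ form exactly the set $\{\langle\alpha,\lambda\rangle:\alpha\ne0\}$. The elements of this set that are not sums of two of its elements are $\lambda_1,\dots,\lambda_r$. So $r=r'$ and, after relabelling, $\lambda=\lambda'$.

Taking $j=|\alpha|$ in (3) gives $\mathbb E[U^\alpha]=\mathbb E[U'^\alpha]$, so $U$ and $U'$ have the same law. Taking $j=1$ and dividing by these nonzero moments gives $G=G'$. By (2), $V$ and $V'$ have the same law on a half-line. Their mixed moments then agree at all dosages by analyticity, which proves the claim. ∎

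*Proof of Theorem 3.* (a) For a 2-blind generator, Lemma 1 shows that the laws $P_t$ with $t\in\mathcal T_0$ agree on 1-panels. They are equal by Lemma 3(i).

(b) By (a), $\hat Y$ is independent of $T_f$. Assumptions 1 and 2 then show that $\hat Y(t)$ has the law of $Y(t)$ for almost every $t$. Lemma 3(ii) gives the first two assertions. Conditional on the factual treatment being $w$, the pairs $(T_f,\hat Y(w,\cdot))$ and $(T_f,Y(w,\cdot))$ therefore have the same product law. Since $Y_f$ is the same function of either pair, the conditional laws agree too.

(c) Let $R$ contain one independent uniform dosage per treatment. For two laws on $K$ with induced curve laws $P$ and $P'$, put $\tau(P,P')=\mathbb E\,\mathrm{TV}(P^R,P'^R)$. Pairs of laws on $K$ form a weakly compact set. On this set $W_1(P,P')$ is continuous, and $\tau$ is lower semicontinuous by Fatou's lemma.

By continuity of the curves and Lemma 3(i), $\tau=0$ implies $P=P'$. So $\tau$ is bounded away from zero where $W_1\ge\varepsilon$. Hence $W_1\le\varepsilon+C'\tau$ for some $C'=C'(g,K,\varepsilon)$.

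Now let $s$ be a uniformly chosen entry of $R$, and let $t,t'$ be independent and uniform on $\mathcal T$. Then
$$\mathrm{TV}(P_t^R,P_{t'}^R)\le\mathrm{TV}(P_t^R,P_s^R)+\mathrm{TV}(P_s^R,P_{t'}^R).$$
Each term on the right has mean at most $\eta$, because $R\cup\{t\}$ can be completed to the panel that defines $\eta$, and likewise for $t'$. Taking $C=2C'$ finishes the proof. ∎
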